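\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Zp}{\mathbb Z_+}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\UG}{\mathcal U_{\mathbb G}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Fully Coupled Forward-Backward Stochastic Difference Equations: Optimal Controls without Compactness and Nonexistence under Out-of-Order Information}
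\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how far strong compactness can be removed from the existence criterion of Chen and Zhang for infinite-horizon control of fully coupled forward--backward stochastic difference equations. Under their Lipschitz, growth and discount conditions, with a closed control set and full information on an arbitrary filtration, an optimal control exists if and only if some minimizing sequence is bounded. No convexity is required. We then let the controller receive exogenous signals with deterministic delays. We assume that finitely many signals occur at each date and that their finite-dimensional laws are equivalent to the products of their marginals. The criterion remains valid for every problem if and only if no non-discrete signal is reported ahead of an earlier signal that takes infinitely many values. Otherwise, at every discount rate, some scalar problem with linear dynamics, a random coefficient and control set $[-1,1]$ has no optimal control. Finally, in a Gaussian portfolio example with constant coefficients and two admissible positions, delaying a single price by two periods instead of one preserves the value but destroys the optimum, and $\eps$-optimal rules need a number of switching points of order $\log(1/\eps)$.
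\end{abstract}

\section{Introduction}

A stochastic maximum principle describes an optimal control once one is known to exist. For continuous-time forward--backward systems, existence is usually obtained among relaxed controls, and a convexity condition is then imposed to recover a strict control; see Buckdahn, Labed, Rainer and Tamer \cite{BLRT} and Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}. For forward systems in discrete time, convexity is unnecessary. The cost is the expectation of a pathwise function of the control. On a finite horizon, under compactness or growth conditions, dynamic programming then gives a minimizer for every information filtration; see Evstigneev \cite{Ev} and Pennanen, Perkki\"o and R\'asonyi \cite{PPR}. Existence for decentralized problems is treated by Y\"uksel \cite{Yu}.

Controlled forward--backward stochastic difference equations (FBS$\Delta$Es) fall outside this theory, because the present state depends nonlinearly on conditional expectations of future controls. Ji and Liu \cite{JL} derived maximum principles for such systems. Optimal controls have been constructed for linear-quadratic problems by Niu, Meng, Li and Tang \cite{NMLT} on a finite horizon and by Ma, Li and Meng \cite{MLM} on an infinite horizon.

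Chen and Zhang \cite{CZ} recently studied the nonlinear system
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&X_{t+1}=X_t+b(t,\Theta_t)+\sigma(t,\Theta_t)\Delta W_t,\qquad X_0=x_0,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,\Theta_{t+1})\bigr),
\end{aligned}
\right.
\end{equation}
where $\Theta=(X,Y,Z,u)$ and $N$ is a martingale strongly orthogonal to $W$, with the cost
\[
J(u)=\sum_{t=0}^\infty\E\bigl[e^{-\lambda t}l(t,\Theta_t)\bigr].
\]
They proved well-posedness above an explicit discount threshold, a maximum principle and a verification theorem. Their existence result \cite[Proposition 4.18]{CZ} gives a minimizer over any strongly compact class of controls. This hypothesis is restrictive. The class of all admissible controls violates it as soon as the control set has two points and the controller observes one continuously distributed variable.

We ask for which information structures the hypothesis can be dispensed with. The system evolves in a filtration $\mathbb F$, and the controls are adapted to an exogenous subfiltration $\mathbb G$ and take values in a closed set. Under the Lipschitz, growth and discount conditions of Section~\ref{sec:setting}, we prove the following.
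\begin{enumerate}[label=(\roman*)]
\item If $\mathbb G=\mathbb F$, or more generally if the two filtrations interlace (Definition~\ref{def:interlace}), an optimal control exists if and only if some minimizing sequence is bounded (Theorem~\ref{thm:exist}). The noise may have atoms, and the cost may be nonconvex and of either sign.
\item Suppose that $\mathbb F$ is generated by signals, finitely many per date, whose finite-dimensional laws are equivalent to the products of their marginals. Let each signal reach the controller at a prescribed date, or never. Then the criterion in (i) holds for all problems exactly when no non-discrete signal overtakes a signal with infinitely many values (Theorem~\ref{thm:signals}). If such an overtaking occurs, existence fails at every discount rate for a problem that satisfies all the standing assumptions of \cite{CZ} and has a compact convex control set.
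\end{enumerate}
For example, let $\mathbb F$ be generated by two independent Gaussian random walks that are observed with delays $\delta_1$ and $\delta_2$. The criterion holds for all problems if and only if $|\delta_1-\delta_2|\le1$. Thus it holds for the delays $(2,2)$ and $(0,0)$ and fails for $(0,2)$, so it is not monotone in the information. A division between one-step and two-step delays is also known, for the different question of separation of estimation and control, from Varaiya and Walrand \cite{VW}.

The main difficulty in (i) is that a minimizing sequence may both concentrate and oscillate, while the nonlinear coefficients do not pass to weak limits. Concentration is removed by an exchange argument in the spirit of Brezis and Lieb \cite{BL} and of the decomposition lemma in \cite{FMP}. Oscillation is handled by random subsequences that preserve finitely many conditional expectations at a time. The tool for this is Fatou's lemma in several dimensions \cite{Ar,Ba}, in a variant of the conditional form proved by Babaei, Evstigneev and Schenk-Hopp\'e \cite{BES}. Related arguments have been iterated along a filtration in growth theory \cite{BET} and in dynamic games \cite{HS}. Here the extractions must respect two filtrations at once, and interlacing makes this possible. Without it, one decision may have to reproduce infinitely many conditional expectations. The counterexample in (ii) exploits this, following the classical failure of Lyapunov's convexity theorem in infinite dimensions \cite[Chapter IX]{DU}.

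Section~\ref{sec:setting} formulates the problem and removes concentration. Section~\ref{sec:exist} proves existence. Section~\ref{sec:non} constructs the counterexamples and characterizes the information structures. In Section~\ref{sec:example}, nonexistence is exhibited in a special case of the portfolio model of \cite{CZ} with two admissible positions, together with lower and upper bounds for rules with finitely many switches.

\section{Controlled FBS\texorpdfstring{$\Delta$}{Delta}E on Infinite Horizon}\label{sec:setting}

This section shows that a bounded minimizing sequence can be replaced by one that does not concentrate. We work on a complete probability space $(\Omega,\F,\Pp)$. All sub-$\sigma$-fields contain the null sets, and relations between random objects hold almost surely. Fix filtrations $\mathbb F=\{\F_t\}_{t\in\Zp}$ and $\mathbb G=\{\G_t\}_{t\in\Zp}$ with $\G_t\subset\F_t$. Fix also an $\R^d$-valued square-integrable $\mathbb F$-martingale $W$ whose increments $\Delta W_t=W_{t+1}-W_t$ satisfy $\E[\Delta W_t\Delta W_t^\top\mid\F_t]=I_d$.

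For $\lambda>0$, let $\nu$ be the finite measure on $\Omega\times\Zp$ given by $\int A\,d\nu=\sum_te^{-\lambda t}\E A_t$. Let $L^{2,\lambda}$ be the $\mathbb F$-adapted part of $L^2(\nu)$, with norm $\|\cdot\|_\lambda$. A sequence $\{A^j\}$ in $L^{2,\lambda}$ is called \emph{equi-integrable} if $\{|A^j|^2\}$ is uniformly integrable under $\nu$.

The control set $U\subset\R^r$ is nonempty and closed, and $u^0\in U$ is fixed. Let $\UG$ be the set of $U$-valued $\mathbb G$-adapted elements of $L^{2,\lambda}$, and put
\[
J^*:=\inf_{u\in\UG}J(u).
\]
Write $\theta=(x,y,z,u)\in\R^m\times\R^n\times\R^{n\times d}\times U$. The functions $b,\sigma,f,l$ of $(\omega,t,\theta)$ are jointly measurable and $\mathbb F$-adapted, with values in $\R^m$, $\R^{m\times d}$, $\R^n$ and $\R$.

\begin{assumption}[Lipschitz and integrability conditions]\label{ass:lip}
Each $g\in\{b,\sigma,f\}$ is Lipschitz in $\theta$, uniformly in $(\omega,t)$, and $\|g(\cdot,0,0,0,u^0)\|_\lambda<\infty$.
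\end{assumption}

\begin{assumption}[Discount condition]\label{ass:disc}
There are constants $\mathcal P,\mathcal Q,\mathcal R,\mathcal S\ge0$ such that the increments between any two points with the same control satisfy
\begin{align*}
|\delta x+\delta b|^2+|\delta\sigma|^2&\le\mathcal P|\delta x|^2+\mathcal Q(|\delta y|^2+|\delta z|^2),\\
|\delta y+\delta f|^2&\le\mathcal R|\delta x|^2+\mathcal S(|\delta y|^2+|\delta z|^2),
\end{align*}
and $M_\lambda:=e^{-\lambda}\left(\begin{smallmatrix}\mathcal P&\mathcal Q\\ \mathcal R&\mathcal S\end{smallmatrix}\right)$ has spectral radius less than $1$.
\end{assumption}

\begin{assumption}[Growth of the cost]\label{ass:cost}
For some $C>0$ and some nonnegative $\varrho\in L^{2,\lambda}$,
\[
|l(t,\theta)|\le\varrho_t^2+C|\theta|^2,\qquad
|l(t,\theta)-l(t,\theta')|\le(\varrho_t+C|\theta|+C|\theta'|)\,|\theta-\theta'|.
\]
\end{assumption}

For closed convex $U$, these conditions follow from Assumptions 4.1--4.4 of \cite{CZ}. The two inequalities in Assumption~\ref{ass:disc} are derived in the proof of their Theorem 3.6.

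We recall the contraction argument of \cite{CZ} in the form needed below. For $S=(X,Y,Z)\in L^{2,\lambda}$ and $\Theta=(S,u)$, set
\[
\Xi_t:=e^{-\lambda}\bigl(Y_{t+1}+f(t+1,\Theta_{t+1})\bigr)\,(1,\Delta W_t^\top)\in\R^{n\times(1+d)}.
\]
Define $\Psi(S,u)=(X',Y',Z')$ by $X_0'=x_0$ and
\[
X'_{t+1}=X_t+b(t,\Theta_t)+\sigma(t,\Theta_t)\Delta W_t,\qquad (Y_t',Z_t')=\E[\Xi_t\mid\F_t].
\]
The fixed points of $\Psi(\cdot,u)$ are the solutions of \eqref{eq:state} in $L^{2,\lambda}$, with $\Delta N$ determined as the residual. For two inputs with the same control, the martingale isometry and Bessel's inequality give, componentwise,
\[
\binom{\|\delta X'\|_\lambda^2}{\|(\delta Y',\delta Z')\|_\lambda^2}\le M_\lambda\binom{\|\delta X\|_\lambda^2}{\|(\delta Y,\delta Z)\|_\lambda^2}.
\]
Weight the two squared norms by the positive row vector $(1,1)(I-M_\lambda)^{-1}$. Then $\Psi(\cdot,u)$ is a contraction, uniformly in $u$, and $\Psi$ is Lipschitz in $u$. Hence there is a unique solution $S^u$, and $u\mapsto\Theta^u:=(S^u,u)$ is Lipschitz. The Picard iterates started at $0$ converge to $S^u$ uniformly on bounded sets of controls. By Assumption~\ref{ass:cost}, $J$ is finite and is Lipschitz on bounded sets.

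\begin{lemma}[Two stability properties]\label{lem:stab}
Under Assumptions~\ref{ass:lip} and \ref{ass:disc}, let $\{u^j\}$ and $\{v^j\}$ be bounded sequences in $\UG$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\{u^j-v^j\}$ is equi-integrable, so is $\{\Theta^{u^j}-\Theta^{v^j}\}$.
\item If $u^j-v^j\to0$ in $\nu$-measure, then $\Theta^{u^j}-\Theta^{v^j}\to0$ in $\nu$-measure.
\end{enumerate}
\end{lemma}

\begin{proof}
Among bounded sequences in $L^{2,\lambda}$, both properties are stable under linear combinations, pointwise domination, and norm limits that are uniform in $j$. By induction over the Picard iterates, it therefore suffices to show that they are preserved by the following operators on scalar processes:
\[
(T_wA)_0=0,\qquad (T_wA)_{t+1}=A_tw_t,\qquad (T_w'A)_t=\E[A_{t+1}w_t\mid\F_t].
\]
Here $w$ is either $1$ or a coordinate of $\Delta W$. These operators are bounded on $L^{2,\lambda}$, and $T_w^*=e^{-\lambda}T_w'$. Let $T$ be any one of them. If $|A|\le1$, then $|TA|\le g$, where $g\in L^{2,\lambda}$ is given by $g_0=1$ and $g_{t+1}=1+|\Delta W_t|$.

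An equi-integrable sequence is approximated in norm, uniformly in $j$, by its truncations at a fixed level. Their images under $T$ are dominated by a multiple of $g$. This proves (i).

If $\{A^j\}$ is bounded and tends to $0$ in measure, Vitali's theorem gives
\[
\int|TA^j|\,d\nu=\int A^j\,T^*\sgn(TA^j)\,d\nu\le e^\lambda\int|A^j|g\,d\nu\longrightarrow0.
\]
This proves (ii).
\end{proof}

\begin{lemma}[Removal of concentration]\label{lem:conc}
Under Assumptions~\ref{ass:lip}--\ref{ass:cost}, suppose that $J$ has a bounded minimizing sequence in $\UG$. Then it has a minimizing sequence $\{\hat u^j\}\subset\UG$ for which $\{\Theta^{\hat u^j}\}$ is equi-integrable.
\end{lemma}

\begin{proof}
Let $\{u^j\}$ be bounded and minimizing, so that $J^*$ is finite. Along a subsequence, the limit $a_k:=\lim_j\int(|u^j|^2\wedge k)\,d\nu$ exists for every $k\in\mathbb N$, and $a_k\uparrow a<\infty$. Along a further subsequence, $\int(|u^j|^2\wedge j)\,d\nu\le a+1/j$. Then
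\[
\limsup_{j\to\infty}\int\bigl((|u^j|^2\wedge j)-k\bigr)^+d\nu\le a-a_k,
\]
so $\{|u^j|^2\wedge j\}$ is uniformly integrable. Put $A_j=\{|u^j|^2>j\}$. Its indicator is $\mathbb G$-adapted, $\nu(A_j)\to0$, and $\{u^j\one_{A_j^c}\}$ is equi-integrable.

Fix $v\in\UG$ and exchange $u^j$ with $v$ on $A_j$:
\[
\tilde u^j=u^j\one_{A_j^c}+v\one_{A_j},\qquad v^j=v\one_{A_j^c}+u^j\one_{A_j}.
\]
Both sequences are bounded in $\UG$. The difference $u^j-\tilde u^j=v^j-v$ tends to $0$ in measure, and the difference $u^j-v^j=\tilde u^j-v$ is equi-integrable. Consider
\[
D^j=l(\cdot,\Theta^{u^j})-l(\cdot,\Theta^{\tilde u^j})-l(\cdot,\Theta^{v^j})+l(\cdot,\Theta^v).
\]
Pair the first term with the second and the third with the fourth. Lemma~\ref{lem:stab}(ii) and Assumption~\ref{ass:cost} show that $D^j\to0$ in measure. Now pair the first term with the third and the second with the fourth. By Lemma~\ref{lem:stab}(i), each pair is dominated by the product of an $L^2(\nu)$-bounded sequence and an equi-integrable one. Hence $\{D^j\}$ is uniformly integrable, and $\int D^j\,d\nu\to0$. Since $J(v^j)\ge J^*$,
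\[
J(\tilde u^j)=J(u^j)-J(v^j)+J(v)+o(1)\le J(v)+o(1).
\]

Finally, let $\hat u^j=u^j\one_{A_j^c}+u^0\one_{A_j}$, which does not depend on $v$. As $\|\hat u^j-\tilde u^j\|_\lambda\to0$, we get $\limsup_jJ(\hat u^j)\le J(v)$ for every $v\in\UG$. Thus $\{\hat u^j\}$ is minimizing. Lemma~\ref{lem:stab}(i), applied to $\hat u^j$ and the constant control $u^0$, gives the equi-integrability.
\end{proof}

\section{Existence of Optimal Controls on Infinite Horizon}\label{sec:exist}

\subsection{Random subsequences and conditional expectations}

Let $\A\subset\B$ be sub-$\sigma$-fields of $\F$. A non-null set $B\in\B$ is an \emph{$\A$-atom} if each of its $\B$-measurable subsets has the form $A\cap B$ with $A\in\A$. On such a set every $\B$-measurable variable agrees with an $\A$-measurable one. Hence, for integrable $V$,
\begin{equation}\label{eq:atom}
\E[V\mid\B]=\frac{\E[V\one_B\mid\A]}{\Pp(B\mid\A)}\qquad\text{on }B.
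\end{equation}
We call $\B$ a \emph{finite} (respectively \emph{countable}) \emph{extension} of $\A$ if it is generated by $\A$ and a finite (respectively at most countable) partition of $\Omega$. The non-null cells of the partition are then $\A$-atoms.

A \emph{$\B$-extraction} is a sequence of $\B$-measurable integer-valued variables $\tau_j\ge j$. It turns a sequence $\{V^j\}$ into $\{V^{\tau_j}\}$. Extractions can be composed, and they preserve almost sure limits. A $\B$-extraction commutes with $\E[\,\cdot\mid\B]$ whenever the variables involved are nonnegative or integrable.

The next three lemmas are versions of known results. We include proofs in order to have them in a form that can be iterated. The first is the measurable Bolzano--Weierstrass lemma; compare \cite{KS}.

\begin{lemma}[Measurable subsequences]\label{lem:bw}
Given countably many almost surely bounded sequences of $\B$-measurable random vectors, there is a $\B$-extraction along which all of them converge almost surely.
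\end{lemma}

\begin{proof}
For one real sequence $\{V^j\}$, let $\tau_j$ be the first $i\ge j$ with $|V^i-\liminf_kV^k|\le1/j$. Treat the coordinates of the given sequences one after another, composing the extractions, and take the diagonal.
\end{proof}

We use the following selection theorem \cite[Theorem III.22]{CV}: a set in the product of $\B$ with the Borel $\sigma$-field of $\R^k$ whose $\omega$-sections are almost surely nonempty has a $\B$-measurable almost sure selection. The second lemma goes back to Dynkin and Evstigneev \cite{DE}, and the extreme-point proof follows Lindenstrauss \cite{Li}.

\begin{lemma}[Conditional Lyapunov theorem]\label{lem:lyap}
Let $D\in\B$ contain no $\A$-atom. Let $V_i$ be finitely many $\B$-measurable $\R^p$-valued variables, bounded on $D$, and let $(\alpha_i)$ be a $\B$-measurable probability vector. Then there is a $\B$-measurable index $\iota$ such that
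\[
\E[\one_DV_\iota\mid\A]=\E\Bigl[\one_D\sum_i\alpha_iV_i\Bigm|\A\Bigr].
\]
\end{lemma}

\begin{proof}
We first claim that, for each $k$, every non-null $B\subset D$ in $\B$ contains disjoint sets $B_1,\dots,B_k\in\B$ such that $A:=\bigcap_j\{\Pp(B_j\mid\A)>0\}$ is non-null. This is clear for $k=1$. Given such sets, $A\cap B_k$ is non-null and is not an $\A$-atom. Split it into $B'$ and $B''$ so that $B'$ is not the trace on $A\cap B_k$ of a set in $\A$. The events $\{\Pp(B'\mid\A)>0\}$ and $\{\Pp(B''\mid\A)>0\}$ lie in $A$. They overlap, since otherwise $B'$ would be the trace of the first. Replacing $B_k$ by $B'$ and $B''$ proves the claim for $k+1$.

The $\B$-measurable probability vectors on $D$ that give the same right-hand side as $\alpha$ form a nonempty, convex, weakly compact subset of $L^2$. Let $\beta$ be an extreme point. Suppose that $\beta_i,\beta_{i'}\ge\eps>0$ on a non-null set $B\subset D$ for some $i\ne i'$. Take $B_1,\dots,B_{p+1}$ as in the claim, and select an $\A$-measurable unit vector $(c_1,\dots,c_{p+1})$ with
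\[
\sum_jc_j\,\E[\one_{B_j}(V_i-V_{i'})\mid\A]=0.
\]
The function $h=\eps\sum_jc_j\one_{B_j}$ satisfies $|h|\le\eps$ and $\E h^2=\eps^2\E\sum_jc_j^2\Pp(B_j\mid\A)>0$. Replacing $(\beta_i,\beta_{i'})$ by $(\beta_i\pm h,\beta_{i'}\mp h)$ keeps us in the set, contrary to extremality. Hence $\beta$ is almost surely a vertex of the simplex, and this vertex defines $\iota$.
\end{proof}

The third lemma is a variant of the conditional Fatou lemma of \cite{BES}.

\begin{lemma}[Conditional Fatou lemma]\label{lem:fatou}
Let $R^j\ge0$ and $\xi^j\in\R^p$ be random variables such that, for every $\eps>0$, some integrable $g_\eps$ satisfies
\begin{equation}\label{eq:small}
|\xi^j|\le\eps R^j+g_\eps\qquad\text{for all }j.
\end{equation}
Suppose that $\E[R^j\mid\A]\le\rho+1/j$ with $\rho$ integrable, and that $\E[\xi^j\mid\A]\to\eta$ almost surely. Then there are a $\B$-extraction $\tau$ and integrable $\B$-measurable variables $\rho',\eta'$ such that
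\[
\E[R^{\tau_j}\mid\B]\le\rho'+1/j,\quad \E\rho'\le\E\rho,\qquad
\E[\xi^{\tau_j}\mid\B]\to\eta'\ \text{a.s.},\quad \E[\eta'\mid\A]=\eta.
\]
\end{lemma}

\begin{proof}
After conditioning on $\B$, we may assume that $V^j:=(\xi^j,R^j)$ and $g_\eps$ are $\B$-measurable. The hypotheses are preserved by $\A$-extractions. Take a maximal disjoint family of $\A$-atoms, which is at most countable, and let $D$ be the complement of its union. By Lemma~\ref{lem:bw} and \eqref{eq:atom}, after an $\A$-extraction the sequence $V^j$ converges almost surely outside $D$.

By Koml\'os's theorem \cite{Ko}, an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost surely. Pass to such a subsequence of $\{V^j\}$ and call the limit $(\bar\xi,\bar R)$. Fatou's lemma gives $\E\bar R\le\E\rho$. By \eqref{eq:small}, $\{\xi^j\}$ is uniformly integrable, so $\E[\bar\xi\mid\A]=\eta$.

Fix $\omega$ outside a null set. The point $(\bar\xi,\bar R)$ lies in the closed convex hull of every tail of $\{V^j\}$. By Carath\'eodory's theorem, it is the limit as $k\to\infty$ of convex combinations $\sum_{i=0}^{p+1}\alpha_i^kV^{j(i,k)}$ with $j(i,k)\ge k$. Along a subsequence the weights converge and, for each $i$, either $V^{j(i,k)}$ converges or $R^{j(i,k)}\to\infty$. In the second case $\alpha_i^kR^{j(i,k)}$ stays bounded. Then $\alpha_i^k\to0$, and \eqref{eq:small} gives $\alpha_i^k\xi^{j(i,k)}\to0$. Consequently there are cluster points $V_i=(\xi_i,R_i)$ of $\{V^j(\omega)\}$ and a probability vector $\alpha$ with
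\[
\sum_{i=0}^{p+1}\alpha_i\xi_i=\bar\xi,\qquad\sum_{i=0}^{p+1}\alpha_iR_i\le\bar R.
\]
The condition $\liminf_j|V^j(\omega)-v|=0$ is jointly measurable in $(\omega,v)$. Hence $\alpha$ and the $V_i$ can be selected $\B$-measurably.

Partition $D$ into countably many sets of $\B$ on which all the $V_i$ are bounded, and apply Lemma~\ref{lem:lyap} on each. Outside $D$ the $V_i$ coincide. We obtain a $\B$-measurable cluster point $(\eta',\rho'):=V_\iota$ with $\E\rho'=\E\sum_i\alpha_iR_i\le\E\rho$. Since $|\eta'|\le\rho'+g_1$, summing over the partition also gives $\E[\eta'\mid\A]=\E[\bar\xi\mid\A]=\eta$. Let $\tau_j$ be the first $i\ge j$ with $|V^i-(\eta',\rho')|\le1/j$, and compose with the earlier extractions.
\end{proof}

\subsection{Interlacing filtrations and the existence theorem}

\begin{definition}[Interlacing]\label{def:interlace}
The pair $(\mathbb F,\mathbb G)$ interlaces if there is a filtration $\{\Hh_k\}_{k\ge0}$ such that every $\F_t$ is a finite extension of some $\Hh_k$, and every $\G_t$ is a countable extension of some $\Hh_k$.
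\end{definition}

\begin{theorem}[Existence of optimal controls]\label{thm:exist}
Suppose that Assumptions~\ref{ass:lip}--\ref{ass:cost} hold and that $(\mathbb F,\mathbb G)$ interlaces. Then $J$ attains its infimum on $\UG$ if and only if it has a minimizing sequence in $\UG$ that is bounded in $L^{2,\lambda}$.
\end{theorem}

\begin{proof}
Necessity is obvious, so assume that a bounded minimizing sequence exists.

\emph{Step 1: Preparation.}
Insert the trivial $\sigma$-field at the start of the filtration as $\Hh_0$. Let $\F_t$ be a finite extension of $\Hh_{k(t)}$ and let $\G_t$ be a countable extension of $\Hh_{k'(t)}$, with $k(t),k'(t)\ge1$. Fix the corresponding partitions. Replacing $k(t)$ by $\max_{s\le t}\max\{k(s),k'(s)\}$, we may assume that $k(\cdot)$ is nondecreasing and $k'(t)\le k(t)$. This is allowed because all the $\sigma$-fields involved are contained in $\F_t$.

Let $\Theta^j=(S^j,u^j)$ be the equi-integrable minimizing sequence from Lemma~\ref{lem:conc}. By the de la Vall\'ee-Poussin criterion, there is an increasing function $\Phi$ with $\Phi(a)\ge a$ and $\Phi(a)/a\to\infty$ such that
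\[
R^j:=\sum_{t\ge0}e^{-\lambda t}\Phi(|\Theta_t^j|^2)\qquad\text{satisfies}\qquad M:=\sup_j\E R^j<\infty.
\]
For each $\eps>0$ the function $a-\eps\Phi(a)$ is bounded above. So there is a constant $c_\eps$ with
\begin{equation}\label{eq:tail}
\sum_{t\ge T}e^{-\lambda t}|\Theta_t^j|^2\le\eps R^j+c_\eps e^{-\lambda T}\qquad\text{for all }j,T.
\end{equation}
Let $\Lambda^j=\sum_te^{-\lambda t}l(t,\Theta_t^j)$, and let $\Xi_t^j$ be formed from $\Theta^j$ as in Section~\ref{sec:setting}. Define the finite-dimensional vector $\xi_t^j=(\Xi_t^j\one_B)_B$, where $B$ runs over the cells of the partition for $\F_t$. Up to an integrable term independent of $j$, the norm $|\xi_t^j|$ is at most a constant times $|\Theta_{t+1}^j|^2$. Hence \eqref{eq:tail} and Assumption~\ref{ass:cost} show that $\{\Lambda^j\}$ and each $\{\xi_t^j\}$ satisfy \eqref{eq:small}. These bounds are pathwise, so they survive every extraction.

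\emph{Step 2: Successive extractions.}
We construct $\Hh_k$-extractions $\tau^k$, each extracted from the preceding one. A superscript $k,j$ denotes evaluation at the index $\tau^k_j$. As $j\to\infty$, the following will hold almost surely.
\begin{enumerate}[label=(\alph*)]
\item $\E[R^{k,j}\mid\Hh_k]\le\rho_k+1/j$ for all $j$, where $\E\rho_k\le M$.
\item $\E[\Lambda^{k,j}\mid\Hh_k]$ converges to a variable with mean $J^*$.
\item For each $t$, $\E[\xi_t^{k,j}\mid\Hh_k]$ converges to some $\eta_{t,k}$. If $k(t)<k\le k(t+1)$, then $\E[\eta_{t,k}\mid\Hh_{k-1}]=\eta_{t,k-1}$.
\item If $k(t)\le k$, then $S_t^{k,j}$ converges to an $\F_t$-measurable limit $\bar S_t$. If $k'(t)\le k$, then $u_t^{k,j}$ converges to a $\G_t$-measurable limit $\bar u_t$. These limits do not depend on $k$.
\end{enumerate}
For $k=0$, a deterministic diagonal subsequence suffices, with $\rho_0=M$.

Suppose that $\tau^{k-1}$ has been constructed. At most one $t$ satisfies $k(t)<k\le k(t+1)$. Apply Lemma~\ref{lem:fatou} with $\A=\Hh_{k-1}$ and $\B=\Hh_k$ to $R^{k-1,j}$ and the vectors $(\Lambda^{k-1,j},\xi_t^{k-1,j})$, omitting $\xi_t$ if there is no such $t$. This yields (a), (b), and (c) for that $t$.

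Along the resulting extraction, consider the conditional expectations given $\Hh_k$ of $\xi_s$ and $\Theta_s\one_B$, for all $s$ and all cells $B$ of all the partitions. These are countably many sequences, and they are almost surely bounded by (a) and Step 1. Lemma~\ref{lem:bw} gives a further $\Hh_k$-extraction along which they all converge. This defines $\tau^k$ and establishes (a)--(c).

If $k(s)=k$, then $\Hh_k\subset\F_s$, so $S_s^{k,j}$ is $\F_s$-measurable. By \eqref{eq:atom}, it converges on every cell of the partition for $\F_s$. The same reasoning applies to $u_s^{k,j}$ and $\G_s$ when $k'(s)=k$. Later extractions do not change these limits, which proves (d).

\emph{Step 3: Identification of the state.}
Put $\bar\Theta=(\bar S,\bar u)$. For $k=k(T)$ we have $\Theta_t^{k,j}\to\bar\Theta_t$ almost surely for all $t\le T$. By Fatou's lemma and (a), $\sum_{t\le T}e^{-\lambda t}\E|\bar\Theta_t|^2\le M$. Thus $\bar\Theta\in L^{2,\lambda}$, and $\bar u\in\UG$ because $U$ is closed. The forward equation holds path by path, so it passes to the limit.

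For the backward equation, form $\bar\Xi_t$ and $\bar\xi_t$ from $\bar\Theta$. At the level $k=k(t+1)$, the sequence $\xi_t^{k,j}$ converges almost surely to $\bar\xi_t$. It is uniformly integrable by \eqref{eq:small} and (a). Therefore $\eta_{t,k(t+1)}=\E[\bar\xi_t\mid\Hh_{k(t+1)}]$, and (c) gives
\begin{equation}\label{eq:eta}
\eta_{t,k(t)}=\E[\bar\xi_t\mid\Hh_{k(t)}].
\end{equation}
At the level $k=k(t)$ the extraction is $\F_t$-measurable, so it preserves the backward equation at time $t$. On each cell $B$ of the partition for $\F_t$,
\[
(Y_t^{k,j},Z_t^{k,j})=\E[\Xi_t^{k,j}\mid\F_t]=\frac{\E[\Xi_t^{k,j}\one_B\mid\Hh_k]}{\Pp(B\mid\Hh_k)}.
\]
Letting $j\to\infty$ and using \eqref{eq:eta} and \eqref{eq:atom}, we find $(\bar Y_t,\bar Z_t)=\E[\bar\Xi_t\mid\F_t]$. Hence $\bar\Theta=\Theta^{\bar u}$.

\emph{Step 4: Identification of the cost.}
Fix $T$ and let $k=k(T)$. The sequences $\Lambda^{k,j}$ and $l(t,\Theta_t^{k,j})$ are uniformly integrable by \eqref{eq:tail} and (a). By (b), $\E\Lambda^{k,j}\to J^*$. By (d), $\E\,l(t,\Theta_t^{k,j})\to\E\,l(t,\bar\Theta_t)$ for $t\le T$. Estimating the remaining terms by \eqref{eq:tail}, we obtain
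\[
\Bigl|J^*-\sum_{t\le T}e^{-\lambda t}\E\,l(t,\bar\Theta_t)\Bigr|\le\sum_{t>T}e^{-\lambda t}\E\varrho_t^2+C\bigl(\eps M+c_\eps e^{-\lambda T}\bigr).
\]
Let $T\to\infty$ and then $\eps\to0$. This gives $J(\bar u)=J^*$.
\end{proof}

\begin{corollary}[Full or uniformly delayed information]
Under Assumptions~\ref{ass:lip}--\ref{ass:cost}, let $\mathbb F$ be arbitrary and let $\G_t=\F_{(t-\delta)^+}$ for some $\delta\in\Zp$. If $U$ is compact, or if $J(u)\to\infty$ as $\|u\|_\lambda\to\infty$ in $\UG$, then an optimal control exists.
\end{corollary}

\begin{proof}
Take $\Hh_k=\F_k$. In both cases every minimizing sequence is bounded.
\end{proof}

\section{Nonexistence and Characterization of Information Structures}\label{sec:non}

We now determine when the conclusion of Theorem~\ref{thm:exist} fails.

\begin{definition}[Existence property]
The pair $(\mathbb F,\mathbb G)$ has the existence property if every problem that satisfies Assumptions~\ref{ass:lip}--\ref{ass:cost} and has a bounded minimizing sequence in $\UG$ has an optimal control in $\UG$. Here $W$ is fixed, while $m,n,r,\lambda,x_0,U$ and the coefficients are arbitrary.
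\end{definition}

Given dates $s<t$ and an $\F_t$-measurable variable $\kappa$ with $|\kappa|\le1$, consider the scalar problem
\begin{equation}\label{eq:test}
U=[-1,1],\quad b=\sigma=0,\quad f(k,\theta)=\one_{\{k=t\}}\kappa u,\quad l(k,\theta)=\one_{\{k=s\}}y^2+1-u^2.
\end{equation}
For every $\lambda>0$ it satisfies Assumptions~\ref{ass:lip}--\ref{ass:cost}, with $\mathcal P=\mathcal S=1$ and $\mathcal Q=\mathcal R=0$. It also satisfies Assumptions 4.1--4.4 of \cite{CZ}. Since $Y_s=e^{-\lambda(t-s)}\E[\kappa u_t\mid\F_s]$, its cost is
\begin{equation}\label{eq:testcost}
J(u)=e^{-\lambda(2t-s)}\,\E\bigl[\E[\kappa u_t\mid\F_s]^2\bigr]+\sum_{k\ge0}e^{-\lambda k}\E[1-u_k^2].
\end{equation}

\begin{theorem}[Nonexistence]\label{thm:non}
Let $s<t$, and let $\G_t$ be countably generated up to null sets. Suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item there are disjoint sets $A_1,A_2,\ldots\in\F_s$ with $\Pp(A_i\mid\G_t)>0$ almost surely for all $i$;
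\item there are a real $\G_t$-measurable variable $\zeta$ and a Borel set $E$ with $\Pp(\zeta\in E)>0$ such that, almost surely, the conditional law of $\zeta$ given $\F_s$ has no atom in $E$.
\end{enumerate}
Then $\kappa$ can be chosen so that, for every $\lambda>0$, problem \eqref{eq:test} has value $0$ and no optimal control in $\UG$.
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of $\kappa$.}
Let $\{g_i\}$ list a countable dense subset of $L^2(\G_t)$, with each element repeated infinitely often. Put $w_i=\Pp(A_i\mid\G_t)$. Choose $c_i>0$ so large that $\tilde g_i:=g_i\one_{\{|g_i|\le c_iw_i\}}$ is within $1/i$ of $g_i$ in $L^2$. Then $\{\tilde g_i\}$ is also dense. With $D=\{\zeta\in E\}$, set
\[
\kappa=\one_D\sum_{i\ge1}\one_{A_i}\frac{\tilde g_i}{c_iw_i}.
\]
This variable is $\F_t$-measurable, and $|\kappa|\le1$.

\emph{Step 2: No control has cost zero.}
If $J(u)=0$, then \eqref{eq:testcost} gives $|u_t|=1$ and $\E[\kappa u_t\mid\F_s]=0$. Conditioning on $\G_t$, we obtain
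\[
0=c_i\,\E[\one_{A_i}\kappa u_t]=\E[\tilde g_i\one_Du_t]\qquad\text{for all }i.
\]
By density, $\one_Du_t=0$. This contradicts $\Pp(D)>0$.

\emph{Step 3: The value is zero.}
Let $\pi$ be the conditional law of $\zeta$ given $\F_s$, and let $I$ range over the dyadic intervals of length $2^{-j}$. For signs $\eps_I=\pm1$, take $u_t=\sum_I\eps_I\one_{\{\zeta\in I\}}$ and $u_k=1$ for $k\ne t$. The average of $\E[\E[\kappa u_t\mid\F_s]^2]$ over independent uniform signs is
\[
\E\sum_I\E[\kappa\one_{\{\zeta\in I\}}\mid\F_s]^2\le\E\sum_I\pi(I\cap E)^2.
\]
Some deterministic choice of signs does at least as well. As $j\to\infty$, the last sum decreases to $\sum_{a\in E}\pi(\{a\})^2=0$. Hence $J^*=0$.
\end{proof}

For delayed signals, Theorems~\ref{thm:exist} and \ref{thm:non} together cover every case.

\begin{assumption}[Delayed signals]\label{ass:signals}
There are countably many real random variables $\zeta_i$, with deterministic occurrence dates $s_i\in\Zp$ and report dates $t_i\in\Zp\cup\{\infty\}$, $t_i\ge s_i$, such that
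\[
\F_t=\sigma(\zeta_i:s_i\le t),\qquad\G_t=\sigma(\zeta_i:t_i\le t).
\]
Finitely many signals occur at each date. The joint law of every finite subfamily is equivalent to the product of its marginals.
\end{assumption}

The last condition holds for independent signals, and for signals with strictly positive joint densities relative to product measures. By Borel isomorphism, vector-valued signals are covered as well. A signal is \emph{finite} if its law is carried by a finite set, and \emph{discrete} if its law is carried by a countable set. We say that $\zeta_j$ \emph{overtakes} $\zeta_i$ if
\[
s_i<s_j\le t_j<t_i.
\]

\begin{theorem}[Characterization of the existence property]\label{thm:signals}
Under Assumption~\ref{ass:signals}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The pair $(\mathbb F,\mathbb G)$ has the existence property.
\item For some $\lambda>0$, every problem of the form \eqref{eq:test} has an optimal control.
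\item No non-discrete signal overtakes a non-finite signal.
\item The pair $(\mathbb F,\mathbb G)$ interlaces.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:exist} gives (d)$\Rightarrow$(a). Since $U$ is bounded in \eqref{eq:test}, (a)$\Rightarrow$(b).

\emph{(b)$\Rightarrow$(c).} Suppose that a non-discrete $\zeta_j$ overtakes a non-finite $\zeta_i$, and put $s=s_i$ and $t=t_j$. Then $\zeta_i$ is not among the finitely many generators of $\G_t$, so its conditional law given $\G_t$ is almost surely equivalent to its marginal law. That law charges infinitely many disjoint Borel sets, which gives condition (i) of Theorem~\ref{thm:non}. Likewise, the conditional law of $\zeta_j$ given $\F_s$ is almost surely equivalent to the law of $\zeta_j$. Condition (ii) therefore holds for $\zeta=\zeta_j$, with $E$ the complement of the set of atoms of this law. So (b) fails.

\emph{(c)$\Rightarrow$(d).} List the non-finite signals by increasing occurrence date. Within each date, put the non-discrete signals first, in order of increasing report date. Let $\Hh_k$ be generated by the first $k$ signals on the list, or by all of them if there are fewer than $k$. Each $\F_t$ is generated by an initial segment of the list and finitely many finite signals. It is therefore a finite extension of some $\Hh_k$.

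Given $t$, let $\zeta_j$ be the last non-discrete signal on the list with $t_j\le t$, and let $k$ be its position. Take $k=0$ if there is no such signal. Every signal $\zeta_i$ listed before $\zeta_j$ satisfies $t_i\le t_j$. This follows from (c) if $s_i<s_j$, and from the ordering if $s_i=s_j$. Hence $\Hh_k\subset\G_t$. The remaining generators of $\G_t$ are finitely many discrete signals, so $\G_t$ is a countable extension of $\Hh_k$.
\end{proof}

For instance, consider a hidden Markov model with strictly positive initial, transition and observation densities. Its hidden states have $t_i=\infty$, and its observations have $t_i=s_i$. The existence property holds if the hidden state space is finite or the observations are discrete. It fails for a countably infinite hidden state space with Gaussian observations.

\begin{corollary}[Gaussian information]\label{cor:gauss}
Let $\F_t$ and $\G_t$ be generated by finite-dimensional subspaces $F_t$ and $G_t\subset F_t$ of a centered Gaussian space, both increasing in $t$. The existence property holds if and only if, for all $s$ and $t$, either $G_t\subset F_s$ or $F_s\subset G_t$.

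In particular, let $\mathbb F$ be generated by two independent standard Gaussian random walks $W^1,W^2$, observed with delays $\delta_1,\delta_2\in\Zp$. The existence property holds if and only if $|\delta_1-\delta_2|\le1$.
\end{corollary}

\begin{proof}
If all the subspaces are comparable, there is at most one of each dimension. Listing them by dimension gives a filtration as in Definition~\ref{def:interlace}. Otherwise, choose $\eta\in F_s\setminus G_t$ and $\zeta\in G_t\setminus F_s$, where necessarily $s<t$. The conditional laws of $\eta$ given $\G_t$ and of $\zeta$ given $\F_s$ are nondegenerate Gaussian laws, so Theorem~\ref{thm:non} applies.

For the last assertion, let $\delta_1\le\delta_2$ and put $F_s=\{0\}$ for $s\le0$. We have $F_{t-\delta_2}\subset G_t\subset F_{t-\delta_1}$, which gives comparability if $\delta_2-\delta_1\le1$. If $\delta_2-\delta_1\ge2$, then $W_2^1\in G_{\delta_1+2}\setminus F_1$ and $W_1^2\in F_1\setminus G_{\delta_1+2}$.
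\end{proof}

\begin{remark}
We do not classify arbitrary pairs of filtrations. Singular joint laws admit a further obstruction, of the kind found in Bayesian games by Hellman and Levy \cite{HL}. Let $\eta$ be uniform on $\R/\mathbb Z$, let $W$ be an independent simple symmetric random walk, and let $a$ be irrational. Take $\F_t=\sigma(\eta,W_1,\dots,W_t)$, let $\G_0$ be trivial, and let $\G_t=\sigma(\eta+a\Delta W_0)$ for $t\ge1$. In \eqref{eq:test}, choose $s=0$, $t=1$ and $\kappa=1$. A control $u_1=g(\eta+a\Delta W_0)$ of zero cost would satisfy $|g|=1$ and $g(\cdot+2a)=-g$. The second identity forces every Fourier coefficient of $g$ to vanish, so there is no such control. Yet the cost tends to zero along $g=\sgn\cos(2\pi j\,\cdot)$ with $2ja\to1/2$ modulo $1$, and $u_k=1$ for $k\ne1$.
\end{remark}

\section{A Financial Example: Portfolio Optimization with a Late Price}\label{sec:example}

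The coefficient $\kappa$ in Theorem~\ref{thm:non} is random. We now show that existence can also fail with constant coefficients. Let $W$ be a scalar standard Gaussian random walk with $W_0=0$ and natural filtration $\mathbb F$, and put $q=e^{-\lambda}$. Consider the following special case of the dynamics and cost in \cite[Section 5]{CZ}:
\[
\left\{
\begin{aligned}
&X_{t+1}=(1+r_f)X_t+\theta u_t-\alpha Y_t+(\varsigma u_t+\rho Z_t)\Delta W_t,\\
&Y_t+Z_t\Delta W_t+\Delta N_t=q\,(Y_{t+1}+u_{t+1}),
\end{aligned}
\right.
\qquad J(u)=\sum_{t\ge0}q^t\,\E[Y_t^2+u_t^2].
\]
Here $X$ is wealth and $u$ is the risky position. The cost penalizes the recursive exposure $Y_t=\sum_{k>t}q^{k-t}\E[u_k\mid\F_t]$ and does not involve wealth. The real constants $r_f,\theta,\alpha,\varsigma,\rho$ are arbitrary, subject to Assumption~\ref{ass:disc}. That assumption holds for all large $\lambda$, and for all $\lambda>0$ if $r_f=\alpha=\rho=0$.

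In place of the interval used in \cite{CZ}, take $U=\{-1,1\}$, so that the investor is either long or short. The price indices $W_2,W_3,\dots$ are reported when they occur. The first one, $W_1$, is reported at date $1+\delta$, where $\delta\in\Zp\cup\{\infty\}$. If $\delta\ge2$, every admissible control has $u_2=g(W_2)$ for some Borel function $g$. In that case, let $J_K$ be the infimum of $J$ over the controls for which $g$ has at most $K$ sign changes.

\begin{proposition}[Effect of one late price]\label{prop:example}
An optimal control exists if and only if $\delta\le1$. For every $\delta\ge1$ the value is
\begin{equation}\label{eq:value}
J^*=\frac1{1-q}+\frac{q^2}{1+q}.
\end{equation}
For $\delta\ge2$ and $K\ge1$,
\begin{equation}\label{eq:switch}
\frac{q^5}{8}\,18^{-K}\le J_K-J^*\le q^3\,2^{-K}.
\end{equation}
\end{proposition}

\begin{proof}
The case $\delta=0$ follows from Theorem~\ref{thm:exist}. Let $\delta\ge1$, and write $\|\cdot\|_p$ for the norm of $L^p(\Pp)$.

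\emph{Step 1: Completion of squares.}
The position $u_1$ is deterministic. Since $J(-u)=J(u)$, we may take $u_1=-1$, and then $Y_0=q(\E Y_1-1)$. Let $\mu=1/(1+q)\in(0,1)$, and let $J^\circ$ denote the right-hand side of \eqref{eq:value}. Completing the square gives
\begin{equation}\label{eq:square}
J(u)-J^\circ=q\|Y_1-q\mu\|_2^2+q^2(\E Y_1-q\mu)^2+\sum_{t\ge2}q^t\|Y_t\|_2^2.
\end{equation}
The admissible choice $u_t=\sgn(W_t-W_{t-1})$ for $t\ge3$ yields $Y_t=0$ for $t\ge2$ and $Y_1=q\,\E[u_2\mid\F_1]$. If $\delta=1$, take also $u_2=\sgn(W_2-W_1+c)$, with $c$ chosen so that $\E u_2=\mu$. This control has cost $J^\circ$ and is optimal.

\emph{Step 2: Hermite expansion.}
From now on, $\delta\ge2$. Let $H_k$ be the orthonormal Hermite polynomials, and expand $u_2-\mu=\sum_ka_kH_k(W_2/\sqrt2)$. Mehler's formula states that $\E[H_k(W_2/\sqrt2)\mid W_1]=2^{-k/2}H_k(W_1)$. Moreover,
\[
\E[u_2\mid\F_1]-\mu=q^{-1}(Y_1-q\mu)-\E[Y_2\mid\F_1].
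\]
By \eqref{eq:square} and the Cauchy--Schwarz inequality, every admissible control with $u_1=-1$ satisfies
\begin{equation}\label{eq:hermite}
\sum_{k\ge0}2^{-k}a_k^2=\bigl\|\E[u_2\mid\F_1]-\mu\bigr\|_2^2\le2q^{-3}\bigl(J(u)-J^\circ\bigr).
\end{equation}

\emph{Step 3: Upper bound and nonexistence.}
We use the classical construction from Markov's moment problem \cite{KN}. Minimize $\E[\,|P(W_2)|-\mu P(W_2)\,]$ over the monic polynomials $P$ of degree $K$. This functional is coercive because $|\mu|<1$, and it is differentiable because $P(W_2)\ne0$ almost surely. At a minimizer, $\sgn P(W_2)-\mu$ is orthogonal to all polynomials in $W_2$ of degree less than $K$.

Take $u_2=\sgn P(W_2)$, with the later positions as in Step 1. Then $a_k=0$ for $k<K$, and $\sum_ka_k^2=1-\mu^2$. By \eqref{eq:square},
\[
J(u)-J^\circ=q^3\sum_{k\ge K}2^{-k}a_k^2\le q^32^{-K}.
\]
Letting $K\to\infty$ shows that $J^*=J^\circ$, and the upper bound in \eqref{eq:switch} follows. By \eqref{eq:hermite}, an optimal control would have $u_2=\mu$ almost surely, which is not in $U$.

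\emph{Step 4: Lower bound.}
Suppose that $g$ has at most $K$ sign changes. There is a nonzero polynomial $P$ of degree at most $K$ with $gP=|P|$ almost everywhere. Normalize it so that $V=P(W_2)$ has $\|V\|_2=1$. Gaussian hypercontractivity \cite[Theorem 5.10]{Ja} gives $\|V\|_4\le3^{K/2}\|V\|_2$. H\"older's inequality $\|V\|_2\le\|V\|_1^{1/3}\|V\|_4^{2/3}$ then gives $\|V\|_1\ge3^{-K}$. Therefore
\[
\Bigl(\sum_{k\le K}a_k^2\Bigr)^{1/2}\ge\E[(u_2-\mu)V]\ge(1-\mu)\|V\|_1\ge\frac q2\,3^{-K}.
\]
Substituting this into \eqref{eq:hermite} proves the lower bound.
\end{proof}

For fixed $\lambda$ and $\delta\ge2$, the least number of switching points at date $2$ of an $\eps$-optimal rule is thus of order $\log(1/\eps)$ as $\eps\to0$. For $\delta=1$, a single threshold attains the same value exactly.

The nonconvexity can be moved from the control set into the cost. Take $U=[-1,1]$ and $l=y^2+2-u^2$, which leaves the cost of the $\pm1$-valued controls unchanged. For $\delta\ge1$, completing the square as before gives
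\[
J(u)\ge\frac1{1-q}+\frac{q^2u_1^2}{1+q}+\sum_{t\ge0}q^t\,\E[1-u_t^2].
\]
Since $q>q^2/(1+q)$, the right-hand side exceeds \eqref{eq:value} unless $|u_t|=1$ for all $t$. The value and the set of optimal controls are therefore unchanged. For $\delta\ge2$ and every sufficiently large $\lambda$, this problem has constant coefficients, satisfies Assumptions 4.1--4.4 of \cite{CZ}, and has no optimal control in $\UG$.

\end{document}
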